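\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ueps}{\underline{\varepsilon}}
\newcommand{\ueta}{\underline{\eta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}

\title{Minimax work for smooth convex minimization\\ with tunable oracles of random inexactness}
\author{Claude}
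\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a smooth convex objective is the value of an inner maximization, an approximate inner solution provides an affine minorant. Its error depends on the work spent and, for a randomized solver, on chance. We let the inexactness level follow an arbitrary known law for each amount of work, with no moment condition, and we hide its realizations from the optimizer. For Euclidean composite problems, in the dimension-free worst case, we determine the least total work that any randomized method needs, up to universal constant factors in the work and in the target accuracy. The answer is an explicit functional of the lower tails of the laws, which we call the \emph{harmonic index}. It is attained by a method that draws its momentum at random and retracts refuted steps. The matching lower bound, valid even when the inexactness levels are disclosed, uses a hard function built from a renewal process. Two special cases illustrate the result. For deterministic oracles of price $\delta^{-r}$, the optimized schedules of Van Dessel and Glineur for the Fast Gradient Method have the best possible order among all methods exactly when $r\le1$. For unit-cost calls with uniformly distributed inexactness, the complexity of reaching accuracy $\eps$ is $\Theta(\eps^{-2}/\log\log(1/\eps))$.
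\end{abstract}

\section{Introduction}

Many first-order methods obtain their information by running a second algorithm. The cost of the outer method is then the total work given to the inner one, and the user decides how to distribute it.

\begin{example}[\emph{saddle-point problems}]\label{ex:saddle}
Let $f(x)=\max_{u\in\mathcal U}\{G(u)+\ip{Au}{x}\}$, with $\mathcal U$ closed and convex and $G$ strongly concave, so that $f$ is convex with an $L$-Lipschitz gradient for some $L$. Every $u\in\mathcal U$ defines an affine function $\ell(x)=G(u)+\ip{Au}{x}$ that lies below $f$. If $u$ solves the inner problem at $y$ up to $\delta$, then $f(y)-\ell(y)\le\delta$. With such answers, $N$ steps of the Fast Gradient Method (FGM), started at distance $R$ from a minimizer, leave an optimality gap of order at most
\begin{equation}\label{eq:fgm}
\frac{LR^2}{N^2}+\frac1{N^2}\sum_{k=0}^{N-1}(k+1)^2\,\delta_k ,
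\end{equation}
where $\delta_k$ is the inexactness of call $k$ \cite{DGN14}.
\end{example}

Van Dessel and Glineur \cite{VG} attach a price $h(\delta)$ to each call and compute the schedule $\{\delta_k\}$ that minimizes bounds like \eqref{eq:fgm} under a budget. Their answer concerns a given method and a given guarantee, so another method might do better. It also assumes that work buys accuracy with certainty, and they propose random inexactness as a direction for future research.

Randomness changes the problem. An inner solver with a random start may be excellent in a few runs and useless in the others, and it may give no certificate telling them apart. The bound \eqref{eq:fgm} then sees only the mean inexactness, which can be infinite. This paper answers the following question.
\begin{center}
\emph{Given the law of the inexactness for each amount of work,\\ what is the smallest budget with which any method can reach a prescribed accuracy?}
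\end{center}

\subsection{Related work}

Devolder, Glineur and Nesterov \cite{DGN14} introduced the inexact oracle behind \eqref{eq:fgm}. They also showed, by a reduction to nonsmooth problems, that fast methods must accumulate errors of a fixed level. Intermediate gradient methods \cite{DGN13,DG16} trade speed against this accumulation. Priced schedules for specific methods are computed in \cite{MAB12,VG,LT}. These works give no lower bound for a method that mixes calls of different accuracies and prices on one smooth function.

Paing and Jacot \cite{PJ26} study gradients that are accurate in norm, at a deterministic price $\delta^{-r}$. Using multilevel estimators, as in \cite{HWCH24}, they obtain the optimal order of the cost for $r>2$. There the randomness is designed by the algorithm in order to remove bias. Here it is imposed by the oracle, and the errors are one-sided.

Acceleration with oracles that are accurate only with some probability is studied in \cite{NST24,ZLHG26}. For instance, \cite{NST24} requires a success probability above $1/2$, exact function values and a decaying second moment of the gradient error. Minorants of unknown quality are also familiar in bundle methods \cite{OSL14,MOZ17}. We know of no earlier characterization of the complexity in terms of the law of the inexactness.

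Several of our tools are borrowed. Retracting steps in order to avoid the logarithmic cost of repetition is the idea of Feige, Raghavan, Peleg and Upfal \cite{FRPU94}. Our lower model is updated as in geometric descent and optimal quadratic averaging \cite{BLS15,DFR18}, and we decrease a regularization by stages as in \cite{AH16}. The lower bound follows the pattern of smoothed chain functions \cite{NY83,Nes05,GN15}, hidden by a random rotation \cite{WS16} and revealed at a random pace \cite{ACDFSW23}. The ratio of work to success probability in Corollary~\ref{cor:quantile} is the quantity that governs restarts of Las Vegas algorithms \cite{LSZ93}.

\subsection{Contributions}

We work with Euclidean composite problems whose smooth part is seen through affine minorants. The laws of the inexactness are known but otherwise arbitrary.
\begin{itemize}
\item We determine the dimension-free minimax work for every family of laws, up to universal factors in work and accuracy (Theorem~\ref{thm:main}). Within these factors, observing the inexactness after each call is of no use.
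\item We give a method that attains the bound. Its analysis rests on a summability property of gradients along a segment (Lemma~\ref{lem:dual}), which lets one call be productive on several scales of inexactness at once.
\item We construct a hard function, adapted to the laws, showing that this gain cannot be improved.
\item We derive closed forms (Corollaries~\ref{cor:quantile} and~\ref{cor:power}). They show when the schedules of \cite{VG} are optimal among all methods, and when randomness improves the exponent of the cost.
\end{itemize}

\subsection{Outline}

Section~\ref{sec:oracles} describes the oracles. Section~\ref{sec:opt} defines the harmonic index, states the results and presents the method. The proofs are in Appendix~\ref{app}.

\subsection{Preliminaries}

\paragraph{Notation.} Norms are Euclidean unless indicated, $\mathbb N=\{1,2,\dots\}$, and $a\vee b=\max\{a,b\}$. We write $A\asymp B$ when $A/B$ stays between two positive constants.

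\paragraph{Smoothness.} A convex $f:\R^d\to\R$ is $L$-smooth if its gradient is $L$-Lipschitz. It then satisfies
\begin{equation}\label{eq:smooth}
\tfrac1{2L}\|\nabla f(w)-\nabla f(y)\|^2\le f(w)-f(y)-\ip{\nabla f(y)}{w-y}\le\tfrac L2\|w-y\|^2 .
\end{equation}

\begin{definition}[\emph{cut}]
A \emph{$\Delta$-cut} of $f$ at $y$, with $\Delta\in[0,\infty]$, is an affine function $\ell$ such that $\ell\le f$ on $\R^d$ and $f(y)-\ell(y)\le\Delta$.
\end{definition}

The function $f-\ell$ is nonnegative and $L$-smooth. Comparing its values at $y$ and after a gradient step gives the first inequality below, and the second follows from \eqref{eq:smooth}:
\begin{equation}\label{eq:cut}
\|\nabla\ell-\nabla f(y)\|\le\sqrt{2L\Delta},\qquad f(w)\le\ell(w)+2\Delta+L\|w-y\|^2\quad\forall w .
\end{equation}
A $\Delta$-cut is thus a $(2\Delta,2L)$ inexact oracle answer in the sense of \cite{DGN14}.

\section{Tunable (Random) Oracles}\label{sec:oracles}

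\subsection{Inexactness and cost}

We minimize $F=f+\Psi$ under two assumptions.

\paragraph{Assumption A.} The unknown function $f:\R^d\to\R$ is convex and $L$-smooth. The known function $\Psi$ is proper, closed and convex. The minimum $F^*$ is attained within distance $R$ of a given $x_0\in\dom\Psi$. The constants $L$ and $R$ are known.

\paragraph{Assumption B.} For each $\omega\in\mathbb N$ a probability law on $[0,\infty]$ is known, with distribution function $P_\omega$. A call consists of a point $y\in\dom\Psi$ and an amount of work $\omega$. A level $\Delta$ is drawn from $P_\omega$, independently of the past. The oracle then returns a $\Delta$-cut of $f$ at $y$, which it may select adversarially. The level $\Delta$ is not disclosed.

\medskip
A \emph{method} chooses its calls adaptively, possibly at random, and outputs a point of $\dom\Psi$. It has \emph{budget} $\cB$ if the work of its calls never sums to more than $\cB$. As in \cite{VG}, only oracle work is counted.

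\subsection{Guideline examples}

\begin{example}[\emph{deterministic prices}]\label{ex:det}
Each $P_\omega$ is a point mass. This is the setting of \cite{VG} for Example~\ref{ex:saddle}, with $h(\delta)$ the least work that guarantees level $\delta$.
\end{example}

\begin{example}[\emph{runs that may fail}]\label{ex:fail}
With work $\omega$, the solver reaches level $\delta_\omega$ with probability $p_\omega$. Otherwise $\Delta=\infty$, and all we know is that its answer is feasible for the inner problem.
\end{example}

\begin{example}[\emph{random rate constant}]\label{ex:power}
The level is $\Delta=\omega^{-1/r}X$, where $\Pr(X\le t)\asymp t^\alpha$ for $t\in(0,1]$. The exponent $r$ describes the speed of the solver, and $\alpha$ describes how often it is lucky. We allow $\alpha=\infty$, meaning $X=1$, or $r=\infty$, meaning that extra work is useless, but not both.
\end{example}

\section{Optimal Total Work}\label{sec:opt}

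\subsection{Framework}

For $0<\eps\le LR^2$, put
\[
J=\lceil\log_4(LR^2/\eps)\rceil,\qquad N=2^J,\qquad \ueps=\eps/N,\qquad \Gamma_\eps=\{\eps,\eps/2,\dots,\ueps\}.
\]
Thus $LR^2/\eps\le N^2<4LR^2/\eps$. Up to constants, $N$ is the number of steps of exact FGM, and $\ueps$ is the constant inexactness that \eqref{eq:fgm} tolerates.

\begin{definition}[\emph{harmonic index}]
A \emph{window} is a pair $(a,b)\in\Gamma_\eps^2$ with $a\le b$. Its \emph{weight} is $a/b$, and its \emph{score} is
\begin{equation}\label{eq:score}
H(a,b)=\max_{\omega\in\mathbb N}\frac1\omega\,\E_{\Delta\sim P_\omega}\Big[\frac{\one_{\Delta\le b}}{\Delta\vee a}\Big]
=\max_{\omega\in\mathbb N}\frac1\omega\Big(\frac{P_\omega(b)}b+\int_a^b\frac{P_\omega(\delta)}{\delta^2}\,d\delta\Big).
\end{equation}
The \emph{harmonic index} is the largest score reached by a set of windows of total weight at least one:
\[
\cH(\eps)=\max\Big\{\rho\ge0:\ \sum_{(a,b):\,H(a,b)\ge\rho}\frac ab\ \ge1\Big\}.
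\]
We set
\[
W(\eps)=\frac{LR^2}{\eps^2\,\cH(\eps)}\in(0,\infty].
\]
\end{definition}

The maximum in \eqref{eq:score} exists because the term of index $\omega$ is at most $1/(\omega a)$. The index is computed by sorting the $(J+1)(J+2)/2$ scores.

\subsection{General solution}

\begin{theorem}\label{thm:main}
Let Assumptions A and B hold and let $0<\eps\le2^{-10}LR^2$.
\begin{enumerate}
\item[(i)] Suppose $W(\eps)<\infty$. In every dimension, the method of Section~\ref{sec:method} has budget $C\,W(\eps)$ and returns $\hat x$ with
\[
F(\hat x)-F^*\le16\,\eps
\]
with probability at least $3/4$. Here $C$ is a universal constant.
\item[(ii)] Let $0<\cB<\infty$ satisfy $\cB\le W(\eps)/400$. Let $d\ge N^2+512N^4\ln(16N^2(\cB+1))$, let $x_0=0$, and let $\Psi$ be the indicator of the ball of radius $R$ centred at $0$. For every method with budget $\cB$ there are a function $f$ and an oracle for which
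\[
F(\hat x)-F^*\ge2^{-13}\eps
\]
with probability at least $3/4$. This remains true if $\Delta$ is disclosed after each call.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

\paragraph{Interpretation.} In the worst case, a call of level $\Delta\in[\ueps,\eps]$ can accomplish a fraction of about $\eps^2/(LR^2\Delta)$ of the task. This is why a harmonic mean appears, and why unlucky calls cost nothing beyond their work. However, a query point is chosen before $\Delta$ is drawn, and it can only profit from levels within some window. A window with $a=b$ can always be exploited. A wider one can be exploited only if there are many to choose from at random, and the weights $a/b$ say how many.

\begin{remark}
The hard function in (ii) is the maximum of a strongly concave quadratic over a simplex, and the cuts come from feasible inner points. The lower bound therefore holds within Example~\ref{ex:saddle}, when $A$ and $G$ are seen only through the cuts.
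\end{remark}

\begin{remark}
The proof of (i) only uses that, conditionally on the past, $f(y)-\ell(y)\le\delta$ has probability at least $P_\omega(\delta)$. The true law may thus depend on the query point or on a warm start, provided that $P_\omega$ is a valid pessimistic model.
\end{remark}

\subsection{Closed-form solutions}

Keeping only the windows with $a=b$ leads to a simpler quantity,
\begin{equation}\label{eq:W0}
W_0(\eps)=\frac{LR^2}{\eps^2}\ \min_{\omega\in\mathbb N,\ \delta\in\Gamma_\eps}\ \frac{\omega\,\delta}{P_\omega(\delta)} .
\end{equation}

\begin{corollary}\label{cor:quantile}
For all laws,
\[
\frac{W_0(\eps)}{3+2\log_2(J+1)}\le W(\eps)\le W_0(\eps).
\]
In Examples~\ref{ex:det} and~\ref{ex:fail}, $W_0(\eps)/2\le W(\eps)\le W_0(\eps)$.
\end{corollary}

Up to a factor of order $\log\log(LR^2/\eps)$, the best use of the budget is thus read from a single quantile of a single law. For deterministic prices we obtain
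\[
W(\eps)\asymp LR^2\eps^{-2}\min_{\delta\in\Gamma_\eps}\delta\,h(\delta).
\]

\begin{corollary}\label{cor:power}
In Example~\ref{ex:power}, let $L=R=1$ and $s=\min\{r,\alpha\}$. As $\eps\to0$, the dimension-free minimax budget for reaching accuracy $\eps$ with probability $3/4$ is of order
\[
\begin{cases}
\eps^{-(1+3s)/2}& s<1,\\
\eps^{-2}& r=1<\alpha,\\
\eps^{-2}/\log\log(1/\eps)& \alpha=1\le r,\\
\eps^{-(1+s)}& s>1,
\end{cases}
\]
with constants depending on $r$ and on the law of $X$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\paragraph{Comparison with optimized schedules.} Let $h(\delta)=\delta^{-r}$. The schedule of \cite{VG} for the bound \eqref{eq:fgm} is $\delta_k\propto(k+1)^{-2/(r+1)}$, and it certifies accuracy $\eps$ at a cost of order $\eps^{-(1+3r)/2}$. By Corollary~\ref{cor:power} with $\alpha=\infty$, no method has a better order when $r\le1$. When $r>1$, the optimal order is $\eps^{-(1+r)}$, which the plain gradient method attains \cite{DGN14}.

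When $\alpha<r<\infty$ and $\E X<\infty$, inserting the mean inexactness in \eqref{eq:fgm} still gives $\eps^{-(1+3r)/2}$. The optimal exponent is strictly smaller, and it is attained with $\omega=1$. Many short runs then beat a few long ones by a power of $\eps$.

\paragraph{The double logarithm.} Let $\Delta$ be uniform on $[0,1]$ whatever the work, and let $L=R=1$. One could fix a tolerance $\delta$ and treat every less accurate answer as a failure. This turns the oracle into that of Example~\ref{ex:fail}, for which order $\eps^{-2}$ calls are necessary for every $\delta$. The full law allows $\eps^{-2}/\log\log(1/\eps)$. So the complexity is not determined by any single quantile, and the factor in Corollary~\ref{cor:quantile} has the right order.

\subsection{An optimal method}\label{sec:method}

The method runs in stages. A stage has a target $\eta<LR^2/4$ and a failure probability $\pi$, and it receives a pair $(x_{\rm in},U_{\rm in})$.

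\paragraph{Parameters.} The stage works on the regularized objective $\Phi_\eta=f+\psi$, where
\[
\psi=\Psi+\tfrac\mu2\|\cdot-x_0\|^2,\qquad\mu=8\eta/R^2 .
\]
Let $\rho=\cH(\eta)>0$. Let $\cS$ be the set of windows of $\Gamma_\eta$ with score at least $\rho$, and let $Z\ge1$ be its total weight. Define
\begin{equation}\label{eq:beta}
\beta=\min\{\delta\in\Gamma_\eta:\ \delta^2H(\delta,\delta)\ge\ueta^2\rho/8\},\qquad \varrho=\ueta^2\rho/384 .
\end{equation}
Lemma~\ref{lem:beta} shows that $\beta$ exists and that $b\ge\beta$ for all $(a,b)\in\cS$. Let $\omega_{ab}$ attain the maximum in $H(a\vee\beta,b)$, and let $\omega_0$ attain it in $H(\beta,\beta)$.

A \emph{batch} at $y$ makes $\lceil3/P_{\omega_0}(\beta)\rceil$ calls at $y$ with work $\omega_0$, and keeps the cut that is highest at $y$.

\paragraph{State.} The stage stores a pair $(z,D)$, which represents the lower model $D+\frac\mu2\|\cdot-z\|^2$ of $\Phi_\eta$. It also stores a stack of pairs $(x,U)$, each representing an unverified claim that $\Phi_\eta(x)\le U$. Initially $(z,D)=(x_0,U_{\rm in}-64\eta)$, and the stack contains only $(x_{\rm in},U_{\rm in})$. Below, $(x,U)$ denotes the top of the stack, and
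\[
y_b=x+\frac b\eta\,(z-x),\qquad b\in\Gamma_\eta .
\]

\paragraph{Rounds.} In each round, at most one of the following moves is drawn. With the remaining probability the round is idle.
\begin{itemize}
\item \emph{Dual move} for $(a,b)\in\cS$, with probability $a/(2bZ\omega_{ab})$. Call the oracle at $y_b$ with work $\omega_{ab}$ and obtain $\ell$. Replace $(z,D)$ by the minimizer $z^+$ and the minimum $D^+$ of
\begin{equation}\label{eq:Q}
Q(u)=\max\big\{D+\tfrac\mu2\|u-z\|^2,\ \ell(u)+\psi(u)\big\}.
\end{equation}
\item \emph{Primal move}, with probability $\varrho/\beta$.
\begin{enumerate}
\item Obtain $\ell$ from a batch at $x$. If $\ell(x)+\psi(x)>U$, remove the top of the stack (unless it is the initial pair) and end the round.
\item Otherwise, if $U-D>8\eta$, obtain a new $\ell$ from a batch at $y_\beta$. Compute the minimizer $w$ and the minimum $V$ of $\ell+\psi+L\|\cdot-y_\beta\|^2$. If $V\le U-3\beta$, push $(w,U-\beta)$ on the stack.
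\end{enumerate}
\end{itemize}
The number of rounds is drawn uniformly from $\{0,\dots,T-1\}$, where $T=\lceil2^{17}W(\eta)/\pi\rceil$. The stage returns $(x,U+\beta)$. Note that minimizing \eqref{eq:Q} is a one-dimensional search over proximal steps of $\Psi$.

\paragraph{Chaining the stages.} Put $\eta_j=4^j\eps$, and let $j_*$ satisfy $LR^2/16\le\eta_{j_*}<LR^2/4$. Using the parameters of $\eta_{j_*}$, obtain $\ell$ from a batch at $x_0$. Let $w$ and $V$ be the minimizer and the minimum of $\ell+\Psi+2L\|\cdot-x_0\|^2$. Starting from $(w,V+2\beta)$, run the stages $j=j_*,\dots,0$ with $\eta=\eta_j$ and $\pi=\frac1{32}(\frac34)^j$. Each stage receives the output of the previous one, and the last point is returned. The method aborts and returns $x_0$ if a call would bring the total work above $2^{28}W(\eps)$.

\section{Conclusion}

For smooth convex minimization with random cuts, the best use of a budget is determined by the lower tails of the inexactness through one number, the harmonic index. This settles, for this class of oracles, both the optimality of tuned schedules and the effect of random inexactness.

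The results concern orders of magnitude. We have not optimized the constants and we report no experiments. The method needs the laws or pessimistic models of them, and the lower bound needs a large dimension. We leave open the price of not knowing the laws, as well as the corresponding theory for strongly convex objectives and for inexact proximal steps.

\appendix
\section{Miscellaneous proofs}\label{app}

\subsection{Two properties of the index}

\begin{lemma}\label{lem:scale}
If $\eps\le LR^2/4$, then $W(4\eps)\le W(\eps)/2$.
\end{lemma}

\begin{proof}
The grid $\Gamma_{4\eps}$ runs from $8\ueps$ to $4\eps$. Let $\rho=\cH(\eps)$, and consider the windows of $\Gamma_\eps$ with score at least $\rho$.

Suppose that one of them has $b\le8a$. Then $\delta=b\vee8\ueps$ lies in $\Gamma_{4\eps}$ and $\delta\le8a$. Hence $H(\delta,\delta)\ge(a/\delta)H(a,b)\ge\rho/8$, and the window $(\delta,\delta)$ has weight one.

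Otherwise, $(a,b)\mapsto(8a,b)$ maps these windows injectively to windows of $\Gamma_{4\eps}$. It increases weights and divides scores by at most $8$.

In both cases $\cH(4\eps)\ge\rho/8$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:beta}
If $\rho=\cH(\eta)>0$, the number $\beta$ in \eqref{eq:beta} exists. Moreover, every $(a,b)\in\cS$ satisfies $b\ge\beta$ and $H(a\vee\beta,b)\ge\rho/3$.
\end{lemma}

\begin{proof}
Let $\delta'\in\Gamma_\eta$ be such that the inequality in \eqref{eq:beta} fails at all grid points $\delta\le\delta'$. Rounding $\Delta$ up to the grid gives, for every $\omega$,
\begin{equation}\label{eq:low}
\frac1\omega\,\E\Big[\frac{\one_{\Delta\le\delta'}}{\Delta\vee\ueta}\Big]\le2\sum_{\delta\in\Gamma_\eta,\ \delta\le\delta'}H(\delta,\delta)\le\frac\rho4\sum_{i\ge0}4^{-i}=\frac\rho3 .
\end{equation}
So no window with $b\le\delta'$ belongs to $\cS$. Since $\cS$ is not empty, $\beta$ exists, and $b\ge\beta$ on $\cS$.

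If $\beta=\ueta$, the last claim is trivial. Otherwise, note that $1/(\Delta\vee a)\le2/(\Delta\vee a\vee\beta)$ when $\Delta>\beta/2$. Together with \eqref{eq:low} for $\delta'=\beta/2$, this gives $\rho\le H(a,b)\le\rho/3+2H(a\vee\beta,b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:upper}

Fix a stage and write $\Phi=\Phi_\eta$. We first record three facts about its parameters. Since $\eta^3/(4LR^2)\le\ueta^2\le\eta^3/(LR^2)$, we have
\begin{equation}\label{eq:rate}
\eta/\varrho\le1536\,W(\eta).
\end{equation}
A batch returns a $\beta$-cut with probability at least $1-e^{-3}\ge15/16$. By \eqref{eq:beta}, its work is at most
\begin{equation}\label{eq:batch}
\frac{4\omega_0}{P_{\omega_0}(\beta)}=\frac4{\beta H(\beta,\beta)}\le\frac\beta{12\varrho}.
\end{equation}
In particular $\varrho/\beta\le1/12$, so the probabilities of the moves sum to less than one. The expected work of a round is at most $1/2+1/6\le1$.

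We say that \emph{descent is available} in the current state if
\[
\min_w\{\Phi(w)+L\|w-y_\beta\|^2\}\le U-3\beta .
\]
The next lemma shows that, when it is not, the lower model rises.

\begin{lemma}\label{lem:dual}
Suppose that $\Phi(x)\le U+\beta$, that $U-D>8\eta$, and that descent is not available. Then the expected increase of $D$ during the round is at least $\varrho$.
\end{lemma}

\begin{proof}
\emph{Step 1: gradients along the segment.} In this proof, $b$ and $c$ range over the grid points in $[\beta,\eta]$. Put
\[
\hat f_b=f(x)+\frac\eta b\big(f(y_b)-f(x)\big),\qquad E_b=\eta+\hat f_b-\hat f_\beta .
\]
For $c>\beta$, the point $y_{c/2}$ is the midpoint of $x$ and $y_c$. Expanding $f$ at $y_{c/2}$ and using \eqref{eq:smooth}, we get
\[
\frac c\eta(E_c-E_{c/2})=f(y_c)-2f(y_{c/2})+f(x)\ge\frac1{2L}\|\nabla f(y_c)-\nabla f(y_{c/2})\|^2 .
\]
Thus $E_b$ is nondecreasing in $b$, with $E_\beta=\eta$. The numbers $\sigma_c=\eta(E_c-E_{c/2})/E_c^2$ satisfy $\sigma_c\le\eta/E_{c/2}-\eta/E_c$, so they sum to at most one. The triangle inequality and $E_c\le E_b$ for $c\le b$ give
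\begin{equation}\label{eq:square}
\frac{\|\nabla f(y_b)-\nabla f(y_\beta)\|}{E_b}\le\frac{\sqrt{2Lb\,s_b}}\eta,\qquad\text{where}\quad s_b=\Big(\sum_{\beta<c\le b}\sqrt{\frac cb}\,\sqrt{\sigma_c}\Big)^2 .
\end{equation}
By Young's convolution inequality, $\sum_bs_b\le(1-2^{-1/2})^{-2}\le12$.

Call a window $(a,b)\in\cS$ \emph{good} if $b\,s_b\le48a$. For fixed $b$, the weights of the other windows are distinct powers of two below $s_b/48$, so they sum to at most $s_b/24$. Summing over $b$ gives at most $1/2$. The good windows therefore have total weight at least $Z/2$.

\emph{Step 2: using that descent is not available.} Let $u\in\dom\Psi$, $\tau=\beta/\eta$ and $w=x+\tau(u-x)$, so that $w-y_\beta=\tau(u-z)$. By \eqref{eq:smooth}, the convexity of $\psi$ and the identity $f(y_\beta)=(1-\tau)f(x)+\tau\hat f_\beta$,
\begin{align*}
U-3\beta&<\Phi(w)+L\|w-y_\beta\|^2\\
&\le(1-\tau)\Phi(x)+\tau\big[\hat f_\beta+\ip{\nabla f(y_\beta)}{u-z}+\psi(u)\big]+\tfrac32L\tau^2\|u-z\|^2 .
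\end{align*}
We insert $(1-\tau)\Phi(x)\le(1-\tau)U+\beta$ and divide by $\tau$:
\begin{equation}\label{eq:nodescent}
U-4\eta<\hat f_\beta+\ip{\nabla f(y_\beta)}{u-z}+\psi(u)+\frac{3L\beta}{2\eta}\|u-z\|^2 .
\end{equation}

\emph{Step 3: one dual move.} Consider a move for a good window in which $\Delta\le b$. Put $\bar\Delta=\Delta\vee a\vee\beta$. We claim that
\begin{equation}\label{eq:gain}
D^+-D\ge\frac{\ueta^2}{32\bar\Delta}.
\end{equation}
The right-hand side is at most $\eta$, so we may assume $D^+-D<\eta$.

Since $\ell$ is affine, $\ell(x)\le f(x)$ and $\ell(y_b)\ge f(y_b)-b$, we have $\ell(z)\ge\hat f_b-\eta$. Hence
\[
D^+\ge\ell(z^+)+\psi(z^+)\ge\hat f_b-\eta+\ip{\nabla\ell}{z^+-z}+\psi(z^+).
\]
Combine this with \eqref{eq:nodescent} at $u=z^+$ and with $U-D^+>7\eta$. Writing $t=\|z^+-z\|$, we obtain
\[
\eta+E_b<\|\nabla\ell-\nabla f(y_\beta)\|\,t+\frac{3L\beta}{2\eta}\,t^2 .
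\]
So either $t^2>2\eta^2/(3L\beta)$, or $\|\nabla\ell-\nabla f(y_\beta)\|\,t>E_b$. By \eqref{eq:cut}, \eqref{eq:square} and $E_b\ge\eta$,
\[
\frac{\|\nabla\ell-\nabla f(y_\beta)\|}{E_b}\le\frac{\sqrt{2L}}\eta\big(\sqrt\Delta+\sqrt{48a}\big)\le\frac{8\sqrt{2L\bar\Delta}}\eta .
\]
In both cases $t^2\ge\eta^2/(128L\bar\Delta)$. Finally, \eqref{eq:Q} gives $D^+-D\ge\frac\mu2t^2\ge\eta^3/(32LR^2\bar\Delta)$, which implies \eqref{eq:gain}.

\emph{Step 4: averaging.} No move decreases $D$. By \eqref{eq:gain} and Lemma~\ref{lem:beta}, the expected increase is at least
\[
\sum_{(a,b)\text{ good}}\frac a{2bZ\omega_{ab}}\cdot\frac{\ueta^2}{32}\cdot\frac{\omega_{ab}\,\rho}3\ \ge\ \frac{\ueta^2\rho}{384}=\varrho .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:stage}
The expected work of a stage is at most $2^{17}W(\eta)/\pi$. If
\[
\Phi(x_{\rm in})\le U_{\rm in}\le F^*+64\eta,
\]
then with probability at least $1-\pi$ the output satisfies $\Phi(x_{\rm out})\le U_{\rm out}\le F^*+16\eta$.
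\end{proposition}

\begin{proof}
There are at most $T-1$ rounds, each of expected work at most one. This proves the first claim.

\emph{The lower model is always valid.} Initially $\Phi\ge F^*+\frac\mu2\|\cdot-x_0\|^2\ge D+\frac\mu2\|\cdot-z\|^2$. This inequality is preserved, because the function $Q$ in \eqref{eq:Q} is a $\mu$-strongly convex minorant of $\Phi$. Therefore, at all times,
\[
D\le\min\Phi\le F^*+4\eta .
\]

\emph{A potential.} Call an entry $(x,U)$ of the stack \emph{safe} if $\Phi(x)\le U$, and \emph{false} if $\Phi(x)>U+\beta$. An entry may be neither. The initial entry is safe. Number the entries from $0$, so that entry $i$ has $U=U_{\rm in}-i\beta$. Let $n$ be the number of the top entry and $n_*$ that of the highest safe entry, and set
\[
\Pi=D+\beta(2n_*-n).
\]
Initially $\Pi=U_{\rm in}-64\eta$. At all times $\Pi\le D+\beta n_*\le U_{\rm in}$, because $D\le\min\Phi\le U_{\rm in}-\beta n_*$.

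The moves act on $\Pi$ as follows.
\begin{itemize}
\item A dual move does not decrease $\Pi$.
\item A removal increases $\Pi$ by $\beta$. Indeed, since $\ell\le f$, a safe entry is never removed.
\item A push based on a $\beta$-cut increases $\Pi$ by at least $\beta$. Indeed, \eqref{eq:cut} gives $\Phi(w)\le V+2\beta\le U-\beta$, so the new entry is safe.
\item Any other push decreases $\Pi$ by at most $\beta$.
\end{itemize}

\emph{Drift.} Call a state \emph{acceptable} if the top entry is not false and $U-D\le8\eta$. In such a state nothing is pushed, so $\Pi$ does not decrease. In any other state, the expected increase of $\Pi$ is at least $7\varrho/8$. To see this, recall that a primal move has probability $\varrho/\beta$, and distinguish three cases.
\begin{enumerate}
\item The top entry is false. A $\beta$-cut at $x$ then causes its removal. The drift is at least $(\frac{15}{16}-\frac1{16})\varrho$.
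\item The top entry is not false, $U-D>8\eta$, and descent is available. Since $\ell\le f$, the test $V\le U-3\beta$ succeeds for every cut. A primal move thus makes either a removal or a push, and a push is based on a $\beta$-cut with conditional probability at least $15/16$. The drift is again at least $(\frac{15}{16}-\frac1{16})\varrho$.
\item The top entry is not false, $U-D>8\eta$, and descent is not available. By Lemma~\ref{lem:dual}, the drift is at least $\varrho-\varrho/16$.
\end{enumerate}

Let the process run for $T$ rounds. The total expected increase of $\Pi$ is at most $64\eta$. By \eqref{eq:rate}, the expected number of rounds that start in a non-acceptable state is therefore at most $512\eta/(7\varrho)\le2^{17}W(\eta)$. So the state after a uniformly drawn number of rounds is acceptable with probability at least $1-\pi$. In that case
\[
\Phi(x)\le U+\beta\le D+9\eta\le F^*+13\eta .\qedhere
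\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Lemma~\ref{lem:scale} gives $W(\eta_j)\le2^{-j}W(\eps)$, so all stages are well defined.

With probability at least $15/16$, the initial batch returns a $\beta$-cut. Since $\mu\le2L$ in stage $j_*$, inequality \eqref{eq:cut} then gives $\Phi_{\eta_{j_*}}(w)\le V+2\beta$. Moreover $V\le F^*+2LR^2\le F^*+32\eta_{j_*}$. The first input thus meets the condition of Proposition~\ref{prop:stage}.

Because $\Phi_{\eta/4}\le\Phi_\eta$, the output of a successful stage is a valid input for the next one. The failure probabilities of the stages sum to at most $1/8$. If all stages succeed, then $F(\hat x)\le\Phi_\eps(\hat x)\le F^*+16\eps$.

Without the abort rule, \eqref{eq:rate}, \eqref{eq:batch} and Proposition~\ref{prop:stage} bound the expected work by
\[
128\,W(\eps)+2^{22}\,W(\eps)\sum_{j\ge0}(2/3)^j\le2^{24}\,W(\eps).
\]
By Markov's inequality, the method aborts with probability at most $1/16$. The total failure probability is at most $1/16+1/8+1/16=1/4$.
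\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:lower}

Here $N\ge32$. Put
\[
n=N^2,\qquad\lambda=2^{-12}\eps,\qquad\zeta=\frac1{8N},\qquad\rho=\frac{LR^2}{384\,\eps^2\,\cB}.
\]
The assumption on $\cB$ gives $\rho>\cH(\eps)$. We build a function of $n$ hidden coordinates, and an oracle that reveals on average at most $12\eps\rho$ of them per unit of work.

\paragraph{Step 1: a step distribution adapted to the laws.}
The windows of score at least $\rho$ have total weight less than one. In particular $H(\delta,\delta)<\rho$ for all $\delta\in\Gamma_\eps$. Rounding $\delta$ up to the grid, we obtain for $\Delta\sim P_\omega$
\begin{equation}\label{eq:weak}
\Pr(\ueps<\Delta\le\delta)\le2\delta\omega\rho\qquad(0\le\delta\le\eps).
\end{equation}

For $t\in\{1,2,4,\dots,N\}$, let $a_t=\eps/t$, and let $b_t$ be the largest grid point $b\ge a_t$ with $H(a_t,b)<\rho$. If $b_t<\eps$, the window $(a_t,2b_t)$ has score at least $\rho$. These indices thus contribute less than $2$ to $\sum_ta_t/b_t$. The other indices contribute at most $\sum_t1/t<2$. Hence the numbers $w_t=a_t/(4b_t)$ sum to at most one.

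Define a probability law $\nu$ on $\{1,\dots,6N\}$ by giving mass
\[
\sum_t\frac{w_t}{64t^2}\,\one_{s\le6t}
\]
to each $s$, and adding the remaining mass to $s=1$. Its mean $\bar\nu$ satisfies $\bar\nu\le1+\frac{18}{64}\sum_tw_t\le\frac32$. Let $\kappa(s)=\sum_{s'>s}\nu(s')$. Then $\kappa(0)=1$ and $\sum_{s\ge0}\kappa(s)=\bar\nu$.

\paragraph{Step 2: the function.}
Let $c_i=2-i/n$. For $\xi\in\R^n$, define the \emph{chain pieces} $v_1,\dots,v_n$ by
\begin{equation}\label{eq:chain}
\sum_{s=0}^{i-1}\kappa(s)\,v_{i-s}=c_i-\xi_i\qquad(1\le i\le n),
\end{equation}
and the \emph{wall pieces} by $v_i^\pm=\pm2\xi_i-4$. The walls will prevent a method from gaining by using large queries. Every piece of index $i$ is an affine function of $\xi_1,\dots,\xi_i$. Let $v(\xi)\in\R^{3n}$ collect all pieces.

The matrix of the system \eqref{eq:chain} is the identity plus a nonnegative matrix with row and column sums at most $1/2$. Its inverse thus has norm at most $2$, both in $\ell_2$ and in $\ell_\infty$. So $\xi\mapsto v(\xi)$ is $\sqrt{12}$-Lipschitz in $\ell_2$ and $2$-Lipschitz in $\ell_\infty$.

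Let $\Sigma_m$ be the set of probability vectors on the pieces of index at most $m$, and put
\[
\phi_m(\xi)=\max_{p\in\Sigma_m}\Big\{\ip p{v(\xi)}-\tfrac12\|p\|^2\Big\},\qquad\phi=\phi_n .
\]
Each $\phi_m$ is convex, $12$-smooth and $2$-Lipschitz in $\ell_\infty$. It lies below $\phi$ and depends only on $\xi_1,\dots,\xi_m$. At $\xi=c$ all pieces are nonpositive, so $\phi(c)\le0$. In contrast,
\begin{equation}\label{eq:gap}
|\xi_i|\le\zeta\ \text{ for all }i>n/2\quad\Longrightarrow\quad\phi(\xi)\ge\tfrac12 .
\end{equation}
Indeed, average \eqref{eq:chain} over $i>n/2$ and divide by $\bar\nu$. Since $n/2\ge6N$, this gives a probability vector $p$ with entries at most $2/n$ and with $\ip pv\ge\frac23(1-\zeta)$. Hence $\phi(\xi)\ge\frac23(1-\zeta)-1/n\ge\frac12$.

For orthonormal vectors $o_1,\dots,o_n\in\R^d$, set
\[
\xi_i(x)=\frac{2N}R\ip{o_i}x,\qquad f_m(x)=\lambda\,\phi_m(\xi(x)),\qquad f=f_n .
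\]
The smoothness constant of $f$ is at most $48\lambda N^2/R^2\le L$. Some point of the ball has $\xi(x)=c$, so $F^*\le0$.

\paragraph{Step 3: what a query can see.}
Fix $k$ with $6N\le k\le n/2$, and fix $\xi$ with $\xi_i=0$ for all $i>k$. The maximizer defining $\phi(\xi)$ is $p=(v-\theta)_+$, where the threshold $\theta$ makes the entries sum to one. Put $u=(\theta-v)_+$, so that $v=\theta+p-u$ and $\ip pu=0$. Then $\phi(\xi)=\theta+\frac12\|p\|^2$, and for every probability vector $p'$,
\begin{equation}\label{eq:loss}
\phi(\xi)-\Big(\ip{p'}v-\tfrac12\|p'\|^2\Big)=\ip{p'}u+\tfrac12\|p'-p\|^2 .
\end{equation}
By \eqref{eq:gap}, $\theta\ge0$. The walls of index above $k$ have value $-4$, so they carry no mass.

From now on, $p_i$, $u_i$ and $v_i$ refer to chain pieces. Let $M$ be the largest $s\ge1$ with $p_{k+s}>0$, and $M=0$ if there is none. Define
\[
g(m)=\phi(\xi)-\phi_{k+m}(\xi),\qquad T_m=\sum_{s>m}p_{k+s}^2 .
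\]
The function $g$ is nonincreasing and vanishes for $m\ge M$.

\begin{lemma}\label{lem:walk}
The following statements hold.
\begin{enumerate}
\item[(a)] $g(0)\le17/2$.
\item[(b)] Every piece of index at least $k+5N$ has value at most $\theta-1/N$. In particular $M<5N$.
\item[(c)] $\sum_{m\ge1}T_m\le3/2$, and $g(m)\le3/m$ for $1\le m<M$.
\item[(d)] If $M\ge2$, let $t$ be the largest power of two with $t\le\min\{M/2,N\}$. Then $M<5t$, and $g(m)\le577\,b_t/\eps+T_m/2$ for $0\le m<M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every piece has value at most $2\|\xi\|_\infty+4$, and some wall of index at most $k$ has value $2\|\xi\|_\infty-4$. Putting all the mass on that wall proves (a).

For the other statements we use a random walk. Subtracting two consecutive equations of \eqref{eq:chain} gives
\[
v_j=\sum_s\nu(s)\,v_{j-s}-\frac1n\qquad(k+2\le j\le n).
\]
Let $m\ge1$ and $k+m<i\le n$. Draw $S$ uniformly in $\{k+1,\dots,k+m\}$. Start a walk at $i$, move down by independent steps of law $\nu$, and stop at the first position that is at most $S$. Since $k\ge6N$, all positions are positive. Let $q$ be the law of the final position, and let $\tau$ be the number of steps. The recursion gives
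\[
v_i=\ip qv-\E\tau/n,
\]
and Wald's identity gives $\E[\tau\mid S]\ge\frac23(i-k-m)$.

Let $\chi(j)\le1$ be the probability that the unstopped walk visits $j$. Given $S$, the walk ends at a position $l\le S$ with probability $\sum_{S<j\le i}\chi(j)\,\nu(j-l)$. This sum is at most $\kappa(S-l)$. Also $\sum_{S<j\le i}\chi(j)=\E[\tau\mid S]$. Averaging over $S$, we obtain
\begin{equation}\label{eq:q}
\|q\|_\infty\le\frac3{2m},\qquad q_l\ge\frac23(i-k-m)\min_{1\le s\le i-l}\nu(s)\quad(l\le k).
\end{equation}
Since $v=\theta+p-u$ and $\ip qp\le\|q\|_\infty$, it follows that
\begin{equation}\label{eq:key}
v_i-\theta+\ip qu\le\frac3{2m}-\frac{2(i-k-m)}{3n}.
\end{equation}

\emph{Proof of (b).} Take $m=N$ and $i\ge k+5N$ in \eqref{eq:key}. The right-hand side is at most $-7/(6N)$. The walls were treated above.

\emph{Proof of (c).} Taking $m=s-1$ and $i=k+s$ in \eqref{eq:key} gives $(s-1)p_{k+s}\le3/2$ for $s\ge2$. Therefore $T_m\le3/(2m)$, and
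\[
\sum_{m\ge1}T_m=\sum_{s\ge2}(s-1)\,p_{k+s}^2\le\tfrac32 .
\]
Now let $q'$ be any probability vector on chain pieces of index at most $k+m$. Move the mass of $p$ that lies beyond $k+m$ onto $q'$, and apply \eqref{eq:loss}:
\begin{equation}\label{eq:move}
g(m)\le\ip{q'}u+\tfrac12\|q'\|^2+\tfrac12T_m .
\end{equation}
For $1\le m<M$, take $i=k+M$. As $v_i>\theta$, inequality \eqref{eq:key} gives $\ip qu\le3/(2m)$. With $q'=q$, inequality \eqref{eq:move} yields $g(m)\le\frac3{2m}+\frac3{4m}+\frac3{4m}$.

\emph{Proof of (d).} If $t<N$ then $M<4t$, and if $t=N$ then $M<5t$ by (b). Build $q$ with $i=k+M$ and with $t$ in place of $m$, so that $\ip qu\le3/(2t)$ as above. For $k-t<l\le k$ we have $i-l<6t$, and also $i-k-t\ge t$. Hence \eqref{eq:q} and the definition of $\nu$ give $q_l\ge w_t/(96t)$.

Let $q'$ be uniform on these $t$ indices $l$. Then
\[
\ip{q'}u\le\frac{96}{w_t}\ip qu\le\frac{144}{w_tt}=\frac{576\,b_t}\eps,\qquad\tfrac12\|q'\|^2=\frac1{2t}\le\frac{b_t}\eps .
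\]
Since $q'$ is supported on indices at most $k$, inequality \eqref{eq:move} applies for every $m\ge0$.
\end{proof}

\paragraph{Step 4: the oracle.}
The oracle keeps a counter $k$, initially $6N$. While $k\le n/2$, it treats a call $(y,\omega)$ of level $\Delta$ as follows. It sets to zero the coordinates of $\xi(y)$ beyond $k$, and computes the function $g$ of Step~3 at the resulting vector. It then chooses
\[
m_*=\begin{cases}5N&\text{if }\Delta\le\ueps,\\ \min\{m\ge0:\ 2\lambda g(m)\le\Delta\}&\text{otherwise.}\end{cases}
\]
It returns the tangent of $f_{k+m_*}$ at $y$, and replaces $k$ by $k+m_*$. The number $m_*$ depends only on $y$, $\Delta$ and $o_1,\dots,o_k$. The answer depends in addition only on $o_{k+1},\dots,o_{k+m_*}$.

Call $y$ \emph{blind} if $|\xi_i(y)|\le\zeta$ for all $i>k$, where $k$ is the counter before the call. We claim that the answer to a blind query is a $\Delta$-cut. It is a minorant of $f$, so only its error at $y$ needs checking. Restoring the coordinates beyond $k$ changes each piece by at most $2\zeta$. It therefore changes each $\phi_m$, and the threshold $\theta$, by at most $2\zeta$.
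\begin{itemize}
\item If $\Delta>\ueps$, the error is at most $\lambda(g(m_*)+4\zeta)\le\Delta/2+\ueps/2\le\Delta$.
\item If $\Delta\le\ueps$, then Lemma~\ref{lem:walk}(b) and $4\zeta<1/N$ show that the pieces beyond $k+5N$ still carry no mass. The error is zero.
\end{itemize}

Next we show that, conditionally on the past and on the call,
\begin{equation}\label{eq:advance}
\E\,m_*\le12\,\eps\rho\,\omega .
\end{equation}
The event $\Delta\le\ueps$ contributes at most $5N\ueps\,\omega\rho=5\eps\omega\rho$. On the complementary event, $m_*$ is the number of $m\in\{0,\dots,M-1\}$ with $\Delta<2\lambda g(m)$.

For $m=0$, this inequality forces $\Delta\le\eps$ by Lemma~\ref{lem:walk}(a). The contribution is at most $P_\omega(\eps)\le\eps\omega\rho$.

For $1\le m<M$, parts (c) and (d) of the lemma show that it forces both $\Delta\le\eps/m$ and $\Delta\le b_t/2+\lambda T_m$. So one of two cases occurs.
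\begin{itemize}
\item We have $\Delta\le b_t$ and $m\le\eps/\Delta$. Since $m<5t=5\eps/a_t$, the number of such $m$ is at most $5\eps\,\one_{\Delta\le b_t}/(\Delta\vee a_t)$. Its expectation is at most $5\eps\omega H(a_t,b_t)\le5\eps\omega\rho$.
\item We have $\ueps<\Delta\le2\lambda T_m$. By \eqref{eq:weak} and Lemma~\ref{lem:walk}(c), the expected number of such $m$ is at most $4\lambda\omega\rho\sum_{m\ge1}T_m\le\eps\omega\rho$.
\end{itemize}
The four contributions add up to \eqref{eq:advance}.

\paragraph{Step 5: conclusion.}
Draw the orthonormal system $(o_i)$ uniformly at random. Consider first an ideal game in which the rule of Step~4 is applied to all queries, blind or not, and which is stopped if $k$ exceeds $n/2$.

There are at most $\cB$ calls. By \eqref{eq:advance}, the expected total increase of $k$ is at most $12\eps\rho\cB$. To exceed $n/2$, the counter must increase by more than $n/2-6N\ge n/4$. This has probability at most
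\[
\frac{48\eps\rho\cB}n=\frac{LR^2}{8\eps n}\le\frac18 .
\]

Condition on the random seed of the method, the levels drawn so far, and $o_1,\dots,o_k$. This determines the next query, or the output, even if the levels are disclosed. The remaining vectors $o_i$ are still uniformly distributed in the orthogonal complement of $o_1,\dots,o_k$. A uniform unit vector $o$ in dimension $d'$ satisfies $\Pr(|\ip oy|>\gamma\|y\|)\le2e^{-d'\gamma^2/2}$ \cite{Ball97}. We apply this with $\gamma=1/(16N^2)$ and $d'\ge d-n$. The probability that some query, or the output, is not blind is at most
\[
2n(\cB+1)\exp\Big(-\frac{d-n}{512N^4}\Big)\le\frac18 .
\]

The actual oracle follows Step~4 as long as $k\le n/2$ and all queries have been blind. Afterwards it returns exact tangents of $f$. It satisfies Assumption~B for every system $(o_i)$.

With probability at least $3/4$, the actual and ideal games coincide, the final counter is at most $n/2$, and the output is blind. Then \eqref{eq:gap} gives $F(\hat x)-F^*\ge\lambda/2=2^{-13}\eps$. Since this probability is an average over $(o_i)$, some fixed system achieves it. \qed

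\subsection{Proofs of Corollaries~\ref{cor:quantile} and~\ref{cor:power}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
Let $\cH_0=\max_{\delta\in\Gamma_\eps}H(\delta,\delta)$, so that $W_0=LR^2/(\eps^2\cH_0)$. A window with $a=b$ has weight one, so $\cH\ge\cH_0$.

Rounding $\Delta$ up to the grid gives $H(a,b)\le(1+2\log_2(b/a))\,\cH_0$. The windows with $\log_2(b/a)\ge i$ have total weight at most $(J+1)2^{1-i}$, which is less than one for $i=\lfloor\log_2(J+1)\rfloor+2$. So every set of weight at least one contains a window with $\log_2(b/a)\le1+\log_2(J+1)$. This proves $\cH\le(3+2\log_2(J+1))\,\cH_0$.

If each law has at most one finite value, rounding that value up to the grid gives $H(a,b)\le2\cH_0$ for every window.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
For $\delta\le1$ we have $\max_\omega P_\omega(\delta)/\omega\asymp\delta^s$. The upper bound holds because $P_\omega(\delta)$ is at most a constant times $(\omega^{1/r}\delta)^s\le\omega\delta^s$. For the lower bound, take $\omega=1$ if $s=\alpha$, and $\omega=\lceil\delta^{-r}\rceil$ otherwise. Recall also that $\ueps\asymp\eps^{3/2}$.

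If $s<1$, the integral formula in \eqref{eq:score} bounds all scores by $O(\ueps^{\,s-1})$, and the window $(\ueps,\ueps)$ has a score of this order. If $s>1$, the same holds with $\eps^{s-1}$ and the window $(\eps,\eps)$.

If $r=1<\alpha$, all scores are at most $\E[1/X]<\infty$, and $\cH_0\asymp1$. Hence $\cH\asymp1$.

If $\alpha=1\le r$, then $\cH_0\asymp1$, so $\cH=O(\log J)$ by Corollary~\ref{cor:quantile}. Conversely, let $i=\lfloor\log_2J\rfloor-1$. The windows with $b/a=2^i$ have total weight $(J+1-i)2^{-i}\ge1$. Taking $\omega=1$ in \eqref{eq:score} shows that their scores are at least a constant times $i$. Hence $\cH\asymp\log J\asymp\log\log(1/\eps)$.

In each case $W(\eps)$ has the announced order. This order is unchanged when $\eps$ is multiplied by a constant, so Theorem~\ref{thm:main} concludes the proof.
\end{proof}

\end{document}
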